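# The Banach Spaces in Which Lipschitz Monotone Variational Inequalities Are Approximately Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities in a real Banach space $X$ whose operator is monotone and Lipschitz on all of $X$ and whose constraint set is bounded and convex. We prove that all of them have approximate solutions of every accuracy if and only if every bounded skew linear operator from $X$ to $X^*$ is weakly compact. In that case a single algorithm, which uses no Bregman function, finds such solutions, and every Lipschitz monotone operator on $X$ is of Gossez's dense type. For normalized problems whose set is given by a linear minimization oracle, we also characterize the spaces in which a deterministic method needs a number of oracle calls depending only on the accuracy. They include all C\*-algebras and exclude some reflexive spaces. This bound is not explicit. As an application, we determine the pairs of spaces on which the minimax equality holds for all convex-concave functions with Lipschitz derivative and all bounded convex sets.

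2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 46B80, 49J35.

*Key words and phrases.* Variational inequality, Monotone operator, Nonreflexive Banach space, Weakly compact operator, Minimax theorem.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. An operator $A:X\to X^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in X$. A *skew operator* is a bounded linear $S:X\to X^*$ with $\langle Sx,x\rangle=0$ for all $x$. For a nonempty bounded convex set $C$, the variational inequality problem (VIP) asks for $x\in C$ such that

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

A point $x\in C$ is an *$\varepsilon$-solution* if the left side is at least $-\varepsilon$ for all $y\in C$. Problem (1.1) is the inclusion $0\in(A+N_C)x$, with $N_C$ the normal cone. It is also the equilibrium problem for the bifunction $\langle Ax,y-x\rangle$.

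The extragradient method of Korpelevich [17] and its half-space version [9] have been carried to Banach spaces through steps of the form

$$y_n=P_C^f\nabla f^*\big(\nabla f(x_n)-\lambda_nAx_n\big),\tag{1.2}$$

where $P_C^f$ is the Bregman projection for a Legendre function $f$. Ali and Alasan [1] recently used such steps for equilibrium, fixed point and zero problems in reflexive spaces. Their function $f$ is bounded and totally convex on bounded sets, and such a function exists only if $X$ is superreflexive [5, 8]. The standard rates for (1.1) also depend on a uniformly convex function, on $X$ or on an auxiliary space [15, 19, 23]. One would like to know what the problem itself requires of the space.

Without reflexivity exact solutions may be missing even for constant $A$, so one has to ask for $\varepsilon$-solutions. These too can be missing, as Gossez's skew operator on $\ell_1$ shows [12]. The question is tied to Gossez's operators of dense type [11]. Bauschke and Borwein [3] proved that a bounded *linear* monotone operator is of dense type exactly when its adjoint is monotone, and they studied the spaces in which this always happens. The space $c_0$ is one of them, but it carries a discontinuous maximal monotone operator that is not of dense type [6]. Thus bounded linear operators do not govern all monotone operators.

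In this paper we show that they do govern the Lipschitz ones. For operators that are monotone and Lipschitz on all of $X$, we prove the following.

1. Every problem (1.1) has $\varepsilon$-solutions for all $\varepsilon>0$ if and only if every skew operator on $X$ is weakly compact. The same condition characterizes the termination of our algorithm and the dense type property (Theorem 3.5).
2. For normalized problems with $C$ given by a linear minimization oracle, a deterministic method with a uniform bound on its oracle calls exists if and only if one exists for skew operators (Theorem 3.6).

Both follow from Theorem 3.4, which turns a nonlinear obstruction to solvability into a skew linear one.

## 2. Preliminaries

The obstruction just mentioned is the following.

**Definition 2.1.** Let $\gamma>0$. A finite or infinite sequence $(x_j)\subset B_X$ is a *$\gamma$-ladder* for $A$ if
$$\langle Au,u-x_j\rangle\ge\gamma,\quad\forall j\ge2,\ \forall u\in\operatorname{conv}\{x_1,\dots,x_{j-1}\}.$$
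For a skew operator $S$ this says that $\langle Sx_j,x_i\rangle\ge\gamma$ whenever $i<j$.

We fix a free ultrafilter on $\mathbb N$, and $\lim_j$ always denotes the limit along it. For $\mathbf j=(j_1,\dots,j_n)$ we put $\lim_{\mathbf j}=\lim_{j_1}\cdots\lim_{j_n}$, which is a limit along an ultrafilter on $\mathbb N^n$. Two standard facts will be used.

**(L1)** For uniformly bounded, locally equi-Lipschitz functions of finitely many positive random weights, these limits are locally uniform and commute with expectations. Every interchange below is of this kind.

**(L2)** Given finitely many bounded functions of one or two tuples, one can choose $\mathbf j^0,\mathbf j^1,\dots$ successively so that their values at all $\mathbf j^r$, and at all $(\mathbf j^r,\mathbf j^{r'})$ with $r<r'$, are within a prescribed distance of their iterated limits.

**Lemma 2.2** ([13]). *A bounded linear $W:Y\to Z^*$ is weakly compact if and only if $\lim_i\lim_j\langle Wy_j,z_i\rangle=\lim_j\lim_i\langle Wy_j,z_i\rangle$ for all bounded sequences $(y_j)\subset Y$ and $(z_i)\subset Z$.*

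**Lemma 2.3.** *A skew operator $S$ is weakly compact if and only if neither $S$ nor $-S$ has an infinite ladder.*

*Proof.* A ladder violates the criterion of Lemma 2.2. Conversely, the difference of the two limits in that lemma is $\lim_i\lim_j(\langle Sy_j,z_i\rangle+\langle Sz_j,y_i\rangle)$, a symmetric bilinear form in the two sequences. If this form is nonzero, polarization gives $(x_j)\subset B_X$ with $\lim_i\lim_j\langle Sx_j,x_i\rangle\neq0$. By (L2), a subsequence is a ladder for $S$ or $-S$. □

Let $\mathcal L(X)$ be the set of monotone 1-Lipschitz maps $G:X\to X^*$ with $G(0)=0$. It is convex, and compact for pointwise weak\* convergence. Limits, closures and expectations of maps refer to this topology. Put
$$G_{z,t}(x)=\frac{G(z+tx)-G(z)}{t},\qquad z\in X,\ t>0.$$
An *invariant class* is a closed convex subset of $\mathcal L(X)$ that is stable under all operations $G\mapsto G_{z,t}$. We write $\mathcal H(G)$ for the closed convex hull of $\{G_{z,t}:\|z\|+t\le1\}$. Since $(G_{z,t})_{z',t'}=G_{z+tz',tt'}$, we have $\mathcal H(G')\subset\mathcal H(G)$ whenever $G'\in\mathcal H(G)$.

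The next lemma is a version of Lindenstrauss's linearization argument [4, Chapter 7].

**Lemma 2.4.** *Let $G$ belong to an invariant class $\mathcal K$, let $d_1,\dots,d_K\in X$, and put $z_i(a)=\sum_{j\ne i}a_jd_j$. There is a linear $T\in\mathcal K$ with*
$$Td_i=\int_{[0,1]^K}\big[G(z_i(a)+d_i)-G(z_i(a))\big]\,da,\qquad i\le K.\tag{2.1}$$

*Proof.* Let $E$ be a finite-dimensional subspace containing the $d_i$, and let $\zeta>0$. Take $a$ uniform on $[0,1]^K$ and an independent random $\xi\in\zeta B_E$ with smooth density. The map $\Phi(x)=\mathbb E\,G(\sum a_jd_j+\xi+x)$ is differentiable on $E$, and $\Phi'(0)d_i$ is within $2\zeta$ of the integral in (2.1). A cluster point of $\Phi_{0,t}\in\mathcal K$ as $t\to0$ agrees with $\Phi'(0)$ on $E$.

Hence the members of $\mathcal K$ that are linear on $E$ and satisfy (2.1) to within $2\zeta$ form a nonempty closed set. These sets have the finite intersection property, and any common member will do. □

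Write $q_G(x,y)=\langle Gx-Gy,x-y\rangle$. The next lemma, related to the transportation formula of [7], says that $G$ is nearly affine where $q_G$ is small.

**Lemma 2.5.** *Let $G\in\mathcal L(X)$. Let $\bar u=\sum\lambda_ru_r$ be a convex combination of points of $B_X$, and put $V=\sum_{r<s}\lambda_r\lambda_sq_G(u_r,u_s)$. Then*
$$\Big\|G\bar u-\sum\lambda_rGu_r\Big\|\le2\sqrt V.\tag{2.2}$$
*If $\bar u'=\sum\lambda'_su'_s$ is a second such combination, with corresponding number $V'$, then*
$$q_G(\bar u,\bar u')\le\sum_{r,s}\lambda_r\lambda'_sq_G(u_r,u'_s)+4\sqrt V+4\sqrt{V'}.\tag{2.3}$$

*Proof.* Put $\bar g=\sum\lambda_rGu_r$. For every $y\in X$,
$$0\le\sum\lambda_rq_G(y,u_r)=\langle Gy-\bar g,y-\bar u\rangle+V.$$
With $y=\bar u-te$ and $e\in B_X$, this gives $\langle G\bar u-\bar g,e\rangle\le V/t+t$ for all $t>0$, proving (2.2). The sum in (2.3) equals $\langle\bar g-\bar g',\bar u-\bar u'\rangle+V+V'$, so (2.3) follows from (2.2). □

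A *profile* is a vector $a\in[0,\infty)^n$, and its mass is $|a|=\sum a_l$. Given $(y_j)\subset B_X$, put $a\cdot y_{\mathbf j}=\sum a_ly_{j_l}$. For a Lipschitz map $G$ and $0\le r\le n$, define
$$h_r(G,a)=\lim_{j_1}\cdots\lim_{j_r}\ \lim_\nu\ \lim_{j_{r+1}}\cdots\lim_{j_n}\langle G(a\cdot y_{\mathbf j}),y_\nu\rangle,\qquad D(G,a)=h_0(G,a)-h_n(G,a).$$
We call $D(G,a)$ the *defect*. Constant maps have defect zero. Therefore, if $a=(a^-,tb,a^+)$ and $tb$ occupies the positions $r+1,\dots,r'$, then
$$h_r(G,a)-h_{r'}(G,a)=t\lim_{\mathbf i}D\Big(\lim_{\mathbf l}G_{a^-\cdot y_{\mathbf i}+a^+\cdot y_{\mathbf l},\,t},\ b\Big).\tag{2.4}$$

**Definition 2.6.** The *margin* of a sequence of pairs $(y_j,g_j)\in B_X\times X^*$ is $\inf_{i<j}(\langle g_j,y_i\rangle-\langle g_i,y_j\rangle)$. A map $G$ is *$\delta$-linear* on this sequence if $\|G(\sum a_jy_j)-\sum a_jg_j\|\le\delta$ for all profiles $a$ with $|a|\le1$.

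**Lemma 2.7** ([10, Theorem 2.2]). *Let $\ell^1,\dots,\ell^M\in[-4,4]^{\mathcal N}$, with $\mathcal N$ finite, and let $\lambda>0$. Let $\pi^r$ be the probability vector proportional to $\exp(-\lambda\sum_{s<r}\ell^s)$. Then*
$$\sum_r\langle\pi^r,\ell^r\rangle\le\min_{u\in\mathcal N}\sum_r\ell^r_u+\frac{\ln|\mathcal N|}{\lambda}+8\lambda M.$$

## 3. Main Results

We call (1.1) *normalized* if $A:X\to X^*$ is monotone and 1-Lipschitz, $\|A0\|\le1$ and $C\subset B_X$. Rescaling brings every Lipschitz monotone problem to this form. An *oracle call* is either an evaluation of $A$, or a request for a point of $C$ that minimizes a given functional to within a given positive tolerance.

For $\varepsilon\in(0,1)$, put $\gamma=\varepsilon^2/48$ and $\ell_u(y)=\langle Au,u-y\rangle$. Starting from any $x_1\in C$, step $n$ of the algorithm is

$$\begin{cases}
\mathcal N_n=\text{a }\tfrac\gamma4\text{-net of }\operatorname{conv}\{x_1,\dots,x_n\}\text{, from a fixed grid of coefficients},\\[2pt]
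M_n=1+\lceil128\gamma^{-2}\ln|\mathcal N_n|\rceil,\\[2pt]
\text{for }r=1,\dots,M_n:\\
\qquad\pi^r_u\propto\exp\big(-\tfrac{\gamma}{32}\sum_{s<r}\ell_u(y^s)\big),\text{ a probability vector on }\mathcal N_n,\\
\qquad y^r\in C\text{ maximizes }\sum_u\pi_u^r\ell_u\text{ over }C\text{ to within }\gamma/2,\\[2pt]
x_{n+1}=M_n^{-1}\sum_ry^r,\qquad\bar x_n=M_n^{-1}\sum_r\sum_u\pi^r_uu,\\[2pt]
\text{stop and return }\bar x_n\text{ if }\min_{u\in\mathcal N_n}\ell_u(x_{n+1})\le2\gamma.
\end{cases}\tag{3.1}$$

**Remark 3.1.** The scheme uses multiplicative weights to search for an accuracy certificate in the sense of [20]. The number of oracle calls in step $n$ is bounded in terms of $n$ and $\varepsilon$. The nets are exponentially large, and we make no claim of efficiency.

**Lemma 3.2.** *For a normalized problem, the output of* (3.1) *is an $\varepsilon$-solution. If the algorithm has not stopped after $n$ steps, then $x_1,\dots,x_{n+1}$ is a $\gamma$-ladder for $A$.*

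*Proof.* Let $\bar\pi$ be the average of the $\pi^r$. By monotonicity and Lemma 2.7,
$$\langle Ay,\bar x_n-y\rangle\le\sum_u\bar\pi_u\ell_u(y)\le\min_u\ell_u(x_{n+1})+\gamma,\quad\forall y\in C.$$
On stopping, the right side is at most $3\gamma$. Replace $y$ by $\bar x_n+t(y-\bar x_n)$ with $t=\varepsilon/8$. This gives $\langle A\bar x_n,\bar x_n-y\rangle\le3\gamma/t+4t=\varepsilon$. The second assertion holds because $u\mapsto\ell_u(y)$ is 4-Lipschitz on $B_X$. □

The following lemma is the core of the paper. It passes to a small scale on which a monotone map is almost linear, while keeping its defect and its slopes against finitely many given vectors.

**Lemma 3.3.** *For every $\delta>0$ there is a random profile $a=m_0v_0$, with $m_0$ uniform on $[\frac14,\frac12]$ and $v_0$ an independent profile of mass one, that has the following property. For all $G\in\mathcal L(X)$, $(y_j)\subset B_X$ and finite $F\subset B_X$, there are $G'\in\mathcal H(G)$ and an infinite sequence $(u_r,g_r)$, with $u_r\in\operatorname{conv}\{y_j\}$, such that:*

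(i) *$G'$ is $\delta$-linear on $(u_r,g_r)$;*

(ii) *the margin of $(u_r,g_r)$ is at least $\mathbb E[D(G,a)/m_0]-\delta$;*

(iii) *$|\langle g_r,s\rangle-\beta(s)|\le\delta$ for all $r$ and all $s\in F$, where*
$$\beta(s)=4\,\mathbb E\lim_{\mathbf j}\big\langle G(\tfrac12v_0\cdot y_{\mathbf j})-G(\tfrac14v_0\cdot y_{\mathbf j}),s\big\rangle.$$

*Proof.* Let $\eta\in(0,1)$ and $R\in\mathbb N$. Constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity bounded by a function of $R$ alone that tends to zero.

**Step 1: A random cascade.** Let $n=2^R$, and give the interval $\{1,\dots,n\}$ the mass $m_0$. Each dyadic interval of length at least two passes an independent uniform fraction of its mass to its left half, and the rest to its right half. The masses of the singletons form the profile $a$. Its law is absolutely continuous on $\mathbb R^n$.

Choose a position $l$ with probability $a_l/m_0$. Let $B_k$ be the dyadic interval of level $k$ containing it, let $m_k$ be its mass, and put $v_k=a|_{B_k}/m_k$. Conditionally on $a$, the vectors $v_0,\dots,v_R\in\mathbb R^n$ form a martingale.

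For fixed $k<R$, write
$$a=(a^-,m_kv,a^+),\qquad v=(\theta v',(1-\theta)v''),\qquad|v'|=|v''|=1.$$
Here $\theta$ is uniform, $v'$ and $v''$ have the same law, and $\theta$, $v'$, $v''$, $(a^-,m_k,a^+)$ are independent.

*Claim.* For $0\le\tau\le1$, the laws of $(a^-,m_k,a^+)$ and $(a^-,(1+\tau)m_k,a^+)$ differ by at most $6\tau$ on every event.

Indeed, the side taken at each level is a fair coin, and each ratio $m_i/m_{i-1}$ has density $2r$ on $[0,1]$. These variables, $m_0$, and the fractions used inside the siblings of $B_1,\dots,B_k$ are independent. The pair $(a^-,a^+)$ is determined by the sides, those fractions, and the differences $m_{i-1}-m_i$.

The map $\Psi:(m_i)_{i\le k}\mapsto(m_i+\tau m_k)_{i\le k}$ preserves these differences, multiplies $m_k$ by $1+\tau$, and has Jacobian $1+\tau$. On its support, the density of $(m_i)$ is $p=4\prod_{i=1}^k2m_i/m_{i-1}^2$. Hence
$$p\circ\Psi\ge p\Big(1-2\tau\sum_{i<k}\frac{m_k}{m_i}\Big)$$
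outside the event $m_0+\tau m_k>\frac12$, which has probability at most $2\tau$. Since $\mathbb E[m_k/m_i]=(2/3)^{k-i}$, we get $\int(p-(1+\tau)\,p\circ\Psi)_+\le6\tau$. This proves the claim.

**Step 2: A flat level.** Fix $\mathbf j\in\mathbb N^n$. The map $\Gamma(b)=(\langle G(b\cdot y_{\mathbf j}),y_{j_l}\rangle)_{l\le n}$ is monotone and 1-Lipschitz from $\ell_1^n$ to $\ell_\infty^n$. By Rademacher's theorem it is almost surely differentiable at $a$. The quadratic form $P_a(d)=\langle\Gamma'(a)d,d\rangle$ satisfies $0\le P_a(d)\le\|d\|_1^2$. By orthogonality of martingale differences,
$$\sum_{k<R}\mathbb E\big[\theta(1-\theta)P_a(v'-v'')\big]=\sum_{k<R}\mathbb E\,P_a(v_{k+1}-v_k)\le1,$$
where $v'$ and $v''$ are placed on the two halves of $B_k$.

Put $\kappa_k(\mathbf j)=\mathbb E\,P_a(v'-v'')$. Separating the event $\theta\notin[\tau,1-\tau]$, with $\tau=1/(2\sqrt R)$, gives
$$\sum_{k<R}\kappa_k(\mathbf j)\le2/\tau+8\tau R=8\sqrt R.$$
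We fix $k$ with $\lim_{\mathbf j}\kappa_k(\mathbf j)\le8/\sqrt R$. Let $z$ be the part of $a\cdot y_{\mathbf j}$ that comes from positions outside $B_k$. Integration in $\theta$ shows that
$$\kappa_k(\mathbf j)=\mathbb E\,q_{G_{z,m_k}}(v'\cdot y_{\mathbf j},\,v''\cdot y_{\mathbf j}).\tag{3.2}$$

**Step 3: The map seen at that level.** For $\mathbf i\in\mathbb N^n$, define
$$H=\mathbb E\lim_{\mathbf l}G_{a^-\cdot y_{\mathbf i}+a^+\cdot y_{\mathbf l},\,m_k},$$
where $a^-$ uses the first entries of $\mathbf i$. Since $|a^-|+|a^+|+2m_k\le1$, both $H$ and $H_{0,2}$ lie in $\mathcal H(G)$. The claim gives
$$\operatorname{Lip}(H_{0,t}-H)\le12(t-1),\qquad1\le t\le2.\tag{3.3}$$
Put $Q(b,b')=\lim_{\mathbf j}\lim_{\mathbf j'}q_H(b\cdot y_{\mathbf j},b'\cdot y_{\mathbf j'})$. We show that $\mathbf i$ can be chosen so that
$$\mathbb E\,Q(v',v'')\le9/\sqrt R,\qquad\mathbb E\,D(H,v)\ge\mathbb E[D(G,a)/m_0]-\eta,\tag{3.4}$$
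and, with $w=v\cdot y_{\mathbf j}$,
$$\Big|\mathbb E\lim_{\mathbf j}\langle H_{w,\eta}(w),s\rangle-\beta(s)\Big|\le13\eta,\quad\forall s\in F.\tag{3.5}$$

It suffices to examine the limits in $\mathbf i$. The first inequality in (3.4) follows from (3.2). For the second, sum (2.4) over the intervals of level $k$ and divide by $m_0$. The left sides telescope, and the factors $t/m_0$ are the conditional probabilities of choosing these intervals. Thus $\lim_{\mathbf i}\mathbb E\,D(H,v)=\mathbb E[D(G,a)/m_0]$.

For (3.5), fix $\mathbf j\in\mathbb N^n$ and put $f(b)=\langle G(b\cdot y_{\mathbf j}),s\rangle$. Then
$$\mathbb E\,\frac{f(a+\eta m_kv_k)-f(a)}{\eta m_k}=\frac1\eta\int_0^\eta\mathbb E\,\partial_{v_k}f(a+\tau m_kv_k)\,d\tau.$$
By the claim, this is within $12\eta$ of $\mathbb E\,\partial_{v_k}f(a)$. By the martingale property,
$$\mathbb E\,\partial_{v_k}f(a)=\mathbb E\,\partial_{v_0}f(m_0v_0)=4\,\mathbb E\big[f(\tfrac12v_0)-f(\tfrac14v_0)\big].$$
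Taking the iterated limit proves (3.5).

**Step 4: A deterministic profile.** By (2.3) and (3.4), $\mathbb E\,Q(v,\tilde v)=o(1)$ for an independent copy $\tilde v$ of $v$. Choose profiles $v^1,\dots,v^N$ of mass one whose empirical distribution approximates the law of $v$. Let $u=\frac1N(v^1,\dots,v^N)$ be their normalized concatenation.

Put $L_s(b)=\lim_{\mathbf j}\langle H(b\cdot y_{\mathbf j}),s\rangle$. The functions $Q$, $D(H,\cdot)$ and $L_s$ are continuous in the profiles. If the approximation is close enough, then $N^{-2}\sum_{r,r'}Q(v^r,v^{r'})=o(1)$, and Lemma 2.5 gives
$$\begin{aligned}
&Q(u,u)=o(1),&&\mathbb E\,Q(v,u)=o(1),\\
&D(H,u)=\mathbb E\,D(H,v)+o(1),\qquad&&L_s(u)=\mathbb E\,L_s(v)+o(1)\quad(s\in F).
\end{aligned}$$
For tuples $\mathbf j^0,\mathbf j^1,\dots$ put
$$w=v\cdot y_{\mathbf j^0},\qquad u_r=u\cdot y_{\mathbf j^r},\qquad G'=\mathbb E\,H_{w,\eta},$$
$$g_r=H(u_r)+c,\qquad c=\mathbb E\big[H_{w,\eta}(w)-H(w)\big].$$
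Since $H_{w,\eta}=(H_{0,2})_{w/2,\eta/2}$, we have $G'\in\mathcal H(G)$.

We choose $\mathbf j^0$ first, which fixes $c$, and then the other tuples. By (L2), this can be done so that, for all $r<r'$ and $s\in F$,
$$q_H(u_r,u_{r'})=o(1),\qquad\mathbb E\,q_H(w,u_r)=o(1),\tag{3.6}$$
$$\langle g_{r'},u_r\rangle-\langle g_r,u_{r'}\rangle=D(H,u)+o(1),\tag{3.7}$$
$$\langle g_r,s\rangle=L_s(u)-\mathbb E\,L_s(v)+\beta(s)+O(\eta).\tag{3.8}$$
In (3.7) the term $\langle c,u_r-u_{r'}\rangle$ has iterated limit zero, and (3.8) uses (3.5). Thus (ii) and (iii) hold with error $O(\eta)+o(1)$.

**Step 5: Approximate linearity.** Let $x=\sum\lambda_ru_r$, where $\lambda$ is a profile with $|\lambda|\le1$. Put $t=1+\eta|\lambda|$ and $z=(w+\eta x)/t$. Then $z$ is a convex combination of $w$ and the $u_r$, and $\|z-w\|\le2\eta$. By (3.3), (2.2) and (3.6),
$$\begin{aligned}
H(tz)-H(tw)&=t\big(H(z)-H(w)\big)+O(\eta^2)\\
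&=\eta\sum\lambda_r\big(H(u_r)-H(w)\big)+O(\eta^2)+e,
\end{aligned}$$
where $\mathbb E\|e\|=o(1)$.

For $s\in B_X$, (3.3) shows that the derivative of $\rho\mapsto\langle H(\rho w),s\rangle$ oscillates by at most $12\eta$ on $[1,1+\eta]$. Hence
$$H(tw)-H(w)=\eta|\lambda|\,H_{w,\eta}(w)+O(\eta^2).$$
Add the two relations, divide by $\eta$ and take expectations. This gives
$$\Big\|G'(x)-\sum\lambda_rg_r\Big\|\le O(\eta)+o(1)/\eta.$$
We finish by choosing first $\eta$ and then $R$, both depending only on $\delta$. □

**Theorem 3.4.** *Let $A:X\to X^*$ be monotone and 1-Lipschitz, with an infinite $\gamma$-ladder, where $0<\gamma\le1$. Then every invariant class $\mathcal K$ containing $A-A0$ contains a linear operator whose skew part has an infinite $\gamma/3$-ladder.*

*Proof.* Put $\eta_k=2^{-k}\gamma/200$ and $\delta_k=\eta_k^2$ for $k\ge0$.

**Step 1: From the ladder to a defect.** Let $(y_j)$ be the ladder, and let $a=m_0v_0$ be the profile of Lemma 3.3 for $\delta_0$. We find $G\in\mathcal K$ with
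$$\mathbb E[D(G,a)/m_0]\ge\gamma.\tag{3.9}$$
Put $\mu=1/\mathbb E[1/m_0]$. Let $b^1,\dots,b^N$ be independent profiles whose law is that of $a$ weighted by $\mu/m_0$, so that $\mathbb E|b^p|=\mu$. Put $b=(b^1,\dots,b^N)/(N\mu)$.

The $p$-th block of $b$ has mass $\mu_p\le2/N$. The total mass $|b|$ and the partial masses $\tau_p=\sum_{p'<p}\mu_{p'}$ differ from $1$ and $(p-1)/N$ by $O(N^{-1/2})$ in mean.

Let $h^p$ be $h_r(A,b)$ for the last position $r$ of block $p$, and let $h^0=h_0(A,b)$. Consider the numbers $h^{p-1}$, $h^p$, and $\lim_{\mathbf j}\langle A(b\cdot y_{\mathbf j}),y_{j_l}\rangle$ for $l$ in block $p$. They become equal when that block is deleted from the argument of $A$, so they differ by at most $4/N$. The ladder inequality at $b\cdot y_{\mathbf j}/|b|$ therefore gives
$$\sum_p\tau_p(h^{p-1}-h^p)=\sum_p\mu_p(h^p-h^N)\ge\gamma-O\big(\big||b|-1\big|+1/N\big).$$
Taking expectations,
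$$\sum_p\frac{p-1}N\,\mathbb E(h^{p-1}-h^p)\ge\gamma-O(N^{-1/2}).$$
The coefficients add up to less than $N/2$. So for large $N$ there is $p$ with $N\,\mathbb E(h^{p-1}-h^p)>\gamma$.

Let $b^-$ and $b^+$ be the parts of $b$ before and after that block. By (2.4),
$$N\,\mathbb E(h^{p-1}-h^p)=\lim_{\mathbf i}\mathbb E\big[D(G^{\mathbf i},a)/m_0\big],\qquad G^{\mathbf i}=\mathbb E\lim_{\mathbf l}A_{b^-\cdot y_{\mathbf i}+b^+\cdot y_{\mathbf l},\,1/(N\mu)}\in\mathcal K.$$
A suitable $\mathbf i$ gives (3.9).

**Step 2: Fixing one direction at a time.** Put $\gamma_0=\gamma-\delta_0$ and $\gamma_{k+1}=\gamma_k-17\eta_k-\delta_{k+1}$, so that $\gamma_k\ge0.82\gamma$. We construct pairs $(w_i,f_i)\in B_X\times X^*$, maps $G_k\in\mathcal K$, and for each $k$ an auxiliary sequence $(y_j,g_j)$, such that:

(P1) $G_k$ is $\delta_k$-linear on $(y_j,g_j)$;

(P2) the sequence $(w_1,f_1),\dots,(w_k,f_k),(y_1,g_1),(y_2,g_2),\dots$ has margin at least $\gamma_k$;

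(P3) $\|G_k(x+\rho w_i)-G_k(x)-\rho f_i\|\le6\eta_0|\rho|$ whenever $i\le k$ and $x,\,x+\rho w_i\in B_X$.

For $k=0$ this follows from (3.9) and Lemma 3.3. Given stage $k$, write $\eta=\eta_k$ and put
$$(w_{k+1},f_{k+1})=(y_1,g_1),\qquad\tilde G=2\int_0^{1/2}(G_k)_{\tau y_1,\eta}\,d\tau\in\mathcal H(G_k).$$
By (P1), $\tilde G$ is $2\eta$-linear on $(y_j,g_j)_{j\ge2}$. The derivative of $\tilde G$ in the direction $y_1$ at a point $x\in B_X$ is
$$2\big[G_k(\tfrac12y_1+\eta x)-G_k(\eta x)\big],$$
which is within $2\delta_k+4\eta\le6\eta$ of $g_1$. The inequality in (P3) passes from any map $G$ to all members of $\mathcal H(G)$. Hence every member of $\mathcal H(\tilde G)$ satisfies it for $i\le k+1$.

Pass to a subsequence of $(y_j,g_j)_{j\ge2}$ on which $\langle f_i,y_j\rangle$ oscillates by at most $\eta$ for each $i\le k+1$. Apply Lemma 3.3 to $\tilde G$ and this subsequence, with $\delta=\delta_{k+1}$ and $F=\{w_1,\dots,w_{k+1}\}$. It gives a map $G_{k+1}$ and a sequence $(u_r,g'_r)$ satisfying (P1) and (P3).

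Since $\tilde G$ is $2\eta$-linear and $m_0\ge\frac14$, we have
$$\frac{D(\tilde G,a)}{m_0}\ge\lim_i\lim_j\big(\langle g_j,y_i\rangle-\langle g_i,y_j\rangle\big)-16\eta\ge\gamma_k-16\eta,$$
and also $\beta(w_i)\ge\lim_j\langle g_j,w_i\rangle-16\eta$. By (ii), the margin of $(u_r,g_r')$ is at least $\gamma_{k+1}$. By (iii), for $i\le k+1$,
$$\langle g'_r,w_i\rangle-\langle f_i,u_r\rangle\ge\lim_j\big(\langle g_j,w_i\rangle-\langle f_i,y_j\rangle\big)-17\eta-\delta_{k+1}\ge\gamma_{k+1}.$$
This proves (P2) and completes the induction.

**Step 3: The linear operator.** Apply Lemma 2.4 to $G_K$ with $d_i=w_i/K$. By (P3), we obtain a linear $T_K\in\mathcal K$ with $\|T_Kw_i-f_i\|\le6\eta_0$ for $i\le K$. A cluster point $T\in\mathcal K$ of $(T_K)$ is linear and satisfies this bound for all $i$. By (P2), its skew part $S$ satisfies
$$\langle Sw_j,w_i\rangle=\tfrac12\big(\langle Tw_j,w_i\rangle-\langle Tw_i,w_j\rangle\big)\ge\tfrac12(0.82\gamma-12\eta_0)>\gamma/3,\qquad i<j.\qquad\square$$

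A continuous monotone $A:X\to X^*$ is maximal monotone. By [18], it is of dense type if and only if it satisfies Simons's condition [22]
$$\inf_{u\in X}\langle Au-x^*,u-x^{**}\rangle\le0,\quad\forall x^*\in X^*,\ \forall x^{**}\in X^{**}.\tag{3.10}$$

**Theorem 3.5.** *For a real Banach space $X$, the following are equivalent.*

(a) *Every skew operator $X\to X^*$ is weakly compact.*

(b) *For every normalized problem and every $\varepsilon\in(0,1)$, algorithm* (3.1) *stops.*

(c) *For every Lipschitz monotone $A:X\to X^*$, every nonempty bounded convex $C$ and every $\varepsilon>0$, problem* (1.1) *has an $\varepsilon$-solution.*

(d) *Every Lipschitz monotone $A:X\to X^*$ is of dense type.*

*Proof.* Assume (a). By Theorem 3.4 and Lemma 2.3, no Lipschitz monotone operator has an infinite ladder. Lemma 3.2 then gives (b), and (b) gives (c) by rescaling.

Still assuming (a), suppose that the infimum in (3.10) is $2\gamma>0$. We may subtract $x^*$ from $A$ and rescale so that $\|x^{**}\|\le1$. Given $x_1,\dots,x_{j-1}\in B_X$, the image of their convex hull under $A$ is norm compact. Goldstine's theorem provides $x_j\in B_X$ with $|\langle Au,x_j-x^{**}\rangle|\le\gamma$ for all $u$ in this hull. This builds an infinite $\gamma$-ladder, a contradiction. So (d) holds.

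If (a) fails, Lemma 2.3 gives a skew $S$ with an infinite $\gamma$-ladder $(x_j)$. The problem for $S$ on the closed convex hull of the ladder has no $\varepsilon$-solution with $\varepsilon<\gamma$, so (c) fails. Let $x^{**}$ and $x^*$ be the weak\* limits of $x_j$ and $Sx_j$ along the ultrafilter. For every $u\in X$,
$$\langle Su-x^*,u-x^{**}\rangle=\langle x^*,x^{**}\rangle=\lim_i\lim_j\langle Sx_j,x_i\rangle\ge\gamma,$$
so (d) fails as well. □

**Theorem 3.6.** *For a real Banach space $X$, the following are equivalent.*

(a′) *For each $\gamma>0$, the $\gamma$-ladders of skew operators of norm at most one have uniformly bounded length.*

(b′) *For each $\varepsilon\in(0,1)$, the number of oracle calls made by* (3.1) *is bounded over all normalized problems.*

(c′) *For each $\varepsilon\in(0,1)$, some deterministic method finds an $\varepsilon$-solution, with a bounded number of oracle calls, for all normalized problems in which $A$ is skew and $C$ is a polytope.*

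*Proof.* (a′)⇒(b′). If (b′) fails, Lemma 3.2 gives $\gamma\in(0,1)$ and monotone 1-Lipschitz operators $A_N$ with $\gamma$-ladders $x_1^N,\dots,x_N^N$. Define $J_N:\ell_1\to X$ by $J_Ne_j=x_j^N$ for $j\le N$, and $J_Ne_j=0$ otherwise. Then $A=\lim_NJ_N^*A_NJ_N$ is monotone and 1-Lipschitz on $\ell_1$, and $(e_j)$ is an infinite $\gamma$-ladder for it.

The closure of
$$\Big\{\lim_NJ_N^*G^NJ_N:\ G^N\in\mathcal L(X)\Big\}$$
is an invariant class containing $A-A0$. By Theorem 3.4, it contains a linear $T$ whose skew part has an infinite $\gamma/3$-ladder $(w_i)$.

Fix $K\in\mathbb N$ and $\zeta>0$. For equi-Lipschitz functions, pointwise approximation is uniform on compact sets. So there are $N$ and $G\in\mathcal L(X)$ with
$$|\langle G(J_Nx),J_Nw_i\rangle-\langle Tx,w_i\rangle|\le\zeta$$
for all $i\le K$ and all $x=\sum_ja_jw_j/K$ with $a\in[0,1]^K$. Lemma 2.4, with $d_i=J_Nw_i/K$, gives a linear $T'\in\mathcal L(X)$ such that
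$$|\langle T'J_Nw_j,J_Nw_i\rangle-\langle Tw_j,w_i\rangle|\le2K\zeta,\qquad i,j\le K.$$
For small $\zeta$, the skew part of $T'$ has a $\gamma/4$-ladder of length $K$. Since $K$ is arbitrary, (a′) fails.

(b′)⇒(c′) is immediate.

(c′)⇒(a′). Suppose that (a′) fails for some $\gamma\le1$, and that a method succeeds for $\varepsilon=\gamma/6$ with at most $N$ calls. We may assume that it makes exactly $N\ge1$ linear minimizations, with functionals of norm one. Take a skew $S$ of norm at most one with a $\gamma$-ladder $(x_j)_{j\in I_0}$, and disclose $S$ to the method. Put $\rho_r=4^{-r}\gamma$.

When the $r$-th functional $\xi_r$ arrives, choose a largest subset of $I_{r-1}$ on which $\langle\xi_r,x_j\rangle$ varies by at most $\rho_r/4$. Let $j_r$ be its least element, and let $I_r$ be the rest. Choose $z_r\in B_X$ with $\langle\xi_r,z_r\rangle\ge\frac12$, and put $p_r=\frac12(x_{j_r}-\rho_rz_r)$. Answer with a minimizer of $\xi_r$ among $p_1,\dots,p_r$.

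If the ladder is long enough in terms of $N$ and $\gamma$, then $I_N$ contains an index $l$. Put $p_{N+1}=x_l/2$. For $r'>r$ we have $\langle\xi_r,p_{r'}\rangle\ge\langle\xi_r,p_r\rangle$. Thus all answers are exact for both of the sets
$$C_0=\operatorname{conv}\{p_1,\dots,p_N\},\qquad C_1=\operatorname{conv}\{p_1,\dots,p_{N+1}\}.$$
The method returns the same point $u$ for both, so $u\in C_0$. But then
$$\langle Su,u-p_{N+1}\rangle=\langle Sp_{N+1},u\rangle\ge\tfrac14\big(\gamma-\tfrac\gamma4\big)>\varepsilon,$$
so $u$ is not an $\varepsilon$-solution on $C_1$. □

## 4. Application of Theorem 3.4 to Equilibrium and Minimax Problems

Let $g:X\times X\to\mathbb R$ satisfy $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$. Suppose that $g(x,\cdot)$ is convex and has a Gâteaux derivative $Ax\in X^*$ at $x$, with $A$ Lipschitz. Then $g(x,y)\ge\langle Ax,y-x\rangle$, so $A$ is monotone. Under condition (a), for every nonempty bounded convex $C$ and every $\varepsilon>0$, algorithm (3.1) applied to the rescaled problem therefore finds $\bar x\in C$ with $g(\bar x,y)\ge-\varepsilon$ for all $y\in C$.

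For zero-sum games, the invariant class in Theorem 3.4 leads to an exact criterion. For bilinear payoffs, the link between minimax equalities and weak compactness is classical [21].

**Theorem 4.1.** *For real Banach spaces $Y$ and $Z$, the following are equivalent.*

(i) *Every bounded linear operator $Y\to Z^*$ is weakly compact.*

(ii) *For every convex-concave $\phi:Y\times Z\to\mathbb R$ with Lipschitz Fréchet derivative, and all nonempty bounded convex sets $C_1\subset Y$ and $C_2\subset Z$,*
$$\inf_{C_1}\sup_{C_2}\phi=\sup_{C_2}\inf_{C_1}\phi.$$

*Proof.* Assume (i). The operator $A=(\nabla_y\phi,-\nabla_z\phi)$ is monotone and Lipschitz on $X=Y\times Z$. We may assume that the problem on $C_1\times C_2$ is normalized. Let $\mathcal K$ consist of those $G\in\mathcal L(X)$ whose line integral vanishes around every triangle parallel to $Y$ or parallel to $Z$. This is an invariant class containing $A-A0$.

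The skew part $S$ of a linear member of $\mathcal K$ vanishes, as a bilinear form, on $Y\times Y$ and on $Z\times Z$. Hence
$$\langle S(y,z),(y',z')\rangle=\langle Wy,z'\rangle-\langle Wy',z\rangle$$
for some $W:Y\to Z^*$. By (i) and Lemma 2.2, $S$ is weakly compact. By Theorem 3.4 and Lemma 2.3, $A$ has no infinite ladder. So (3.1) returns an $\varepsilon$-solution $(\bar y,\bar z)$ for every $\varepsilon\in(0,1)$. Convexity and concavity give $\phi(\bar y,z)-\phi(y,\bar z)\le\varepsilon$ on $C_1\times C_2$, which proves (ii).

If $W:Y\to Z^*$ is not weakly compact, then after a change of sign Lemma 2.2 gives bounded sequences with
$$\lim_i\lim_j\langle Wy_i,z_j\rangle>\lim_j\lim_i\langle Wy_i,z_j\rangle.$$
After passing to a subsequence, there are $\alpha>\alpha'$ such that $\langle Wy_i,z_j\rangle\ge\alpha$ for $i<j$, and $\langle Wy_i,z_j\rangle\le\alpha'$ for $i>j$. Then (ii) fails for $\phi(y,z)=\langle Wy,z\rangle$ on the convex hulls of the two sequences. □

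**Remark 4.2.** The results relate to earlier work as follows.

(i) For approximate solutions of Lipschitz monotone problems, Theorem 3.5 replaces the reflexivity and the Legendre function of [1] by a necessary and sufficient condition. Pseudomonotone problems and norm convergence, both considered in [1], are not treated here.

(ii) Theorem 3.5 extends the linear theory of [3]. If all bounded linear monotone operators on $X$ are of dense type, then so are all Lipschitz monotone operators. By [6], this conclusion cannot be extended to all maximal monotone operators.

(iii) Where the rates of [15, 19, 23] apply, they are explicit, whereas the bound in Theorem 3.6 is not. What that theorem adds is the exact class of spaces in which any uniform bound exists in our oracle model.

(iv) Selecting a flat scale by an energy argument is an idea from quantitative differentiation [2]. The use of iterated limits was suggested by Kalton's work [16].

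## 5. Examples

**Example 5.1.** Every reflexive space satisfies (a). Every superreflexive space satisfies (a′). Indeed, arbitrarily long skew $\gamma$-ladders would give an infinite one on an ultrapower, which is reflexive, contrary to Lemma 2.3.

**Example 5.2.** Let $X$ be a C\*-algebra regarded as a real space, or its self-adjoint part. By the noncommutative Grothendieck inequality [14], every bilinear form of norm at most one on $X$ factors through a Hilbert space, with an absolute bound on the factors. Arbitrarily long skew $\gamma$-ladders would then violate Lemma 2.2 in an ultraproduct of Hilbert spaces. So (a′) holds.

This covers $c_0$, $C(K)$, $L^\infty$ and $B(H)$. In particular, every Lipschitz monotone operator on these spaces is of dense type. Since $\ell_\infty^d$ is 1-complemented in $c_0$, normalized problems in $\ell_\infty^d$ are solved with a number of oracle calls independent of $d$.

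**Example 5.3.** The formula $\langle Se_j,e_i\rangle=\operatorname{sgn}(j-i)$ defines Gossez's skew operator, of norm one, on $\ell_1$. The unit vectors form a 1-ladder, so $\ell_1$ fails (a). The same formula on the $n$-th summand shows that the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$ fails (a′). In that space (3.1) stops on every normalized problem, yet no deterministic method has a uniform bound for small $\varepsilon$.

**Example 5.4.** It is not enough for $A$ to be monotone and Lipschitz on $C$ alone. Embed $\ell_1$ isometrically in $X=C[0,1]$. Extend each functional $Se_j$ of Example 5.3 to $f_j\in B_{X^*}$, and put $A(\sum a_je_j)=\sum a_jf_j$ on $C=\overline{\operatorname{conv}}\{e_j\}$. Then $A$ is monotone and 1-Lipschitz on $C$. There is no $\varepsilon$-solution with $\varepsilon<1$, although $X$ satisfies (a′).

## 6. Conclusion

For operators that are monotone and Lipschitz on a whole Banach space, approximate solvability over bounded convex sets is decided by the skew linear operators of the space. The same is true of uniform deterministic oracle bounds when the set is accessed by linear minimization. Reflexivity is not necessary for either property, and it is not sufficient for the second. It remains open whether the same criteria govern pseudomonotone operators, and how the optimal number of oracle calls depends on the maximal length of skew ladders.
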